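# An Elementary Proof of Pure Relative Structured Matrix Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal L$ be a known $q$-dimensional space of matrices, and let $A$ be an unknown matrix that we can multiply by vectors on either side. Dewasurendra (2026) proved that one least-squares fit to $\widetilde O(\sqrt{q/\epsilon})$ nonadaptive products approximates $A$ within a factor $1+\epsilon$ of the best matrix in $\mathcal L$. More precisely, the query count is a spectral profile of the family. That proof uses the noncommutative Khintchine inequality and a concentration theorem for unbounded random matrices.

We prove the full theorem, for the same estimator, from one variance calculation, the exponential series, and Markov's inequality. No matrix concentration theorem is invoked, nor the Golden–Thompson inequality or Lieb's theorem. The shorter argument also improves the factor $\log^2(2q)$ in the profile to $\log(2q)$. An explicit family shows that no algorithm can dispense with the remaining logarithm.

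## 1 Introduction

Many large matrices are available only as routines that compute $Ax$ and $A^\top y$. Each call is a *matvec query*. Given a linear family $\mathcal L\subseteq\mathbb R^{n\times m}$ of dimension $q$, we want to use few queries to find $\widehat B\in\mathcal L$ with

$$\|A-\widehat B\|_F\le(1+\epsilon)\,\mathrm{OPT},\qquad \mathrm{OPT}=\min_{B\in\mathcal L}\|A-B\|_F. \tag{1}$$

Nothing is assumed about $A$.

Amsel et al. (2026a) showed that roughly $\sqrt q$ queries give error $(3+\epsilon)\mathrm{OPT}$ plus a small multiple of $\|A\|_F$. Dewasurendra (2026, Theorem 2) then achieved (1) with $\widetilde O(\sqrt{q/\epsilon})$ queries. That algorithm reads $A$ exactly along the output directions that the family uses most, and fits the rest from Gaussian probes. The algorithm, the form of its query bound, and the reduction to a random Hessian and a centered offset all come from that paper. Our subject is its one difficult step, the control of the Hessian.

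**Contributions.**

- We give a self-contained proof of the theorem, including both orientations and the confidence statement. A single variance bound serves for both the Hessian and the offset.
- We bound the least eigenvalue of the Hessian by counting terms in a power series. Bounds of this kind are known, but the usual proofs rest on trace inequalities that we do not need.
- We remove one logarithm from the profile and show that the other is necessary.

**Table 1.** Three ways to control the Hessian. Here $\lambda$ is the largest partial-trace eigenvalue left after the exact queries.

| Argument | Imported matrix theorems | Probes, up to a constant |
|---|---|---|
| Dewasurendra (2026) | Noncommutative Khintchine; expected-norm bound of Tropp (2015) | $(1+\lambda)\log^2(2q)$ |
| Substituting a known lower-tail bound (Section 6) | Lieb's concavity theorem or Golden–Thompson | $(1+\lambda)\log(2q)$ |
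| This paper | None | $(1+\lambda)\log(2q)$ |

## 2 Why a Lower Tail Is Enough

The error of a least-squares fit is $H^{-1}\xi$, where $H$ is the Hessian and $\xi$ is the offset in the normal equation. Large eigenvalues of $H$ do no harm. The original proof nevertheless bounds $H$ from both sides, which requires high moments of its unbounded summands.

For a lower bound, we may clip the large eigenvalues of each summand. After rescaling and subtracting from the identity, each summand becomes a matrix of norm at most one whose mean has norm at most some $\rho<1$. In a product of such independent matrices, a factor that occurs only once can be replaced by its mean, which gains a factor $\rho$. Repeated factors lose nothing. This estimate ignores the order of the factors, so noncommutativity never has to be confronted.

## 3 Problem and Algorithm

We recall the construction of Dewasurendra (2026). Take a Frobenius-orthonormal basis $B_1,\dots,B_q$ of $\mathcal L$ and form the partial trace

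$$S_L=\sum_{i=1}^q B_iB_i^\top .$$

Its eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$ sum to $q$. Put $\lambda_{n+1}=0$. For $0\le s\le n$, let $P$ be the orthogonal projector onto $s$ leading eigenvectors, and write $Q=I-P$ and $\lambda=\lambda_{s+1}$. Then

$$QS_LQ\preceq\lambda I. \tag{2}$$

Apply $A^\top$ to these $s$ eigenvectors, which reveals $PA$. Apply $A$ to independent standard Gaussian vectors $g_1,\dots,g_k$, which reveals each $QAg_\ell$. From these responses compute

$$\widehat B\in\arg\min_{B\in\mathcal L}\Big\{\|P(A-B)\|_F^2+\frac1k\sum_{\ell=1}^k\|Q(A-B)g_\ell\|_2^2\Big\}. \tag{3}$$

Any minimizer will do. If $\lambda=0$, omit the Gaussian queries and the second term.

With natural logarithms and a universal constant $C$, define

$$\mathsf Q_L(\epsilon)=\min_{0\le s\le n}\Big\{s+C\Big[\max\{1,\lambda_{s+1}\}\log(2q)+\frac{\lambda_{s+1}}{\epsilon}\Big]\Big\}, \tag{4}$$

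reading the bracket as zero when $\lambda_{s+1}=0$. Let $\mathsf Q_R(\epsilon)$ be the same quantity for the transposed family, whose partial trace is $\sum_iB_i^\top B_i$.

**Theorem 1 (Profile with one logarithm).** *Let $A\in\mathbb R^{n\times m}$, let $\mathcal L$ be any $q$-dimensional linear family, and let $\epsilon\in(0,1)$. Applied to the given problem or to its transpose, estimator (3) satisfies (1) with probability at least $0.9$. It makes at most*

$$\min\{\mathsf Q_L(\epsilon),\mathsf Q_R(\epsilon)\}$$

*nonadaptive queries and takes time polynomial in the size of the explicit basis.*

*For $\delta\in(0,1/2]$, a median of independent runs succeeds with probability at least $1-\delta$. Only the bracket in (4) grows, by a factor $O(\log(1/\delta))$.*

Theorem 2 of Dewasurendra (2026) is this statement with $\log^2(2q)$ in (4), so it follows from Theorem 1. We use the same computational model: real arithmetic, with symmetric eigenproblems and least squares as polynomial-time operations.

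**Corollary 2 (Every family).** *Guarantee (1) is achievable with probability $0.9$ using $O\big(\sqrt{q\log(2q)}+\sqrt{q/\epsilon}\big)$ queries.*

*Proof.* Put $u=\log(2q)+1/\epsilon$ and $s=\min\{n,\lfloor\sqrt{qu}\rfloor\}$. If $s=n$, the bracket vanishes. Otherwise $\lambda_{s+1}\le q/(s+1)\le\sqrt{q/u}$, so the bracket is at most $\log(2q)+\lambda_{s+1}u\le2\sqrt{qu}$. □

## 4 Proof of the Upper Bound

Let $\Pi$ be the Frobenius-orthogonal projection onto $\mathcal L$. A probe $g$ defines a symmetric positive semidefinite bilinear form on matrices, and a linear map $T_g:\mathbb R^{n\times m}\to\mathcal L$, by

$$\langle M,N\rangle_g=\langle PM,PN\rangle_F+\langle QMg,QNg\rangle,\qquad T_gM=\sum_{i=1}^q\langle M,B_i\rangle_g\,B_i .$$

Thus $\langle T_gM,B\rangle_F=\langle M,B\rangle_g$ for all $B\in\mathcal L$. The first lemma is the offset calculation of Dewasurendra (2026), which we reprove and will use twice.

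**Lemma 3 (One-probe variance).** *For a standard Gaussian vector $g$ and every fixed $M\in\mathbb R^{n\times m}$,*

$$\mathbb E\,T_gM=\Pi M,\qquad \mathbb E\|T_gM-\Pi M\|_F^2\le2\lambda\|M\|_F^2 .$$

*Proof.* With $N=M^\top QB_i$, the $i$th coordinate of $T_gM-\Pi M$ is

$$g^\top Ng-\operatorname{tr}N=\sum_aN_{aa}\big(g(a)^2-1\big)+\sum_{a<b}(N_{ab}+N_{ba})\,g(a)g(b),$$

where $g(a)$ denotes the $a$th entry of $g$. The summands are centered and uncorrelated. Their variances add to $2\sum_aN_{aa}^2+\sum_{a<b}(N_{ab}+N_{ba})^2\le2\|N\|_F^2$. Now sum over $i$ and use (2):

$$\sum_i\|M^\top QB_i\|_F^2=\operatorname{tr}(M^\top QS_LQM)\le\lambda\|M\|_F^2. \qquad\square$$

**Lemma 4 (Lower tail by counting).** *Let $\kappa\ge1$, and let $Z_1,\dots,Z_k$ be independent random positive semidefinite $q\times q$ matrices with $\mathbb EZ_\ell=I$ and $\mathbb EZ_\ell^2\preceq\kappa I$. Their average $H$ satisfies*

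$$\Pr\{\lambda_{\min}(H)\le1/10\}\le q\,e^{-k/(6\kappa)} .$$

*Proof.* Let $W_\ell$ be $I-2Z_\ell/\kappa$ with its negative eigenvalues replaced by zero. For $x\ge0$ we have $\max\{1-2x,0\}\le\min\{1,(1-x)^2\}$. Applying this to the eigenvalues of $Z_\ell/\kappa$ gives

$$\|W_\ell\|_{\rm op}\le1,\qquad 0\preceq\mathbb EW_\ell\preceq\mathbb E(I-Z_\ell/\kappa)^2\preceq\rho I,\qquad \rho=1-1/\kappa .$$

Consider a product $W_{\ell_1}\cdots W_{\ell_t}$ in which each index $\ell$ occurs $c_\ell$ times. It is linear in every $W_\ell$ with $c_\ell=1$. By independence, replacing these factors by their means leaves its expectation unchanged. The replaced factors have norm at most $\rho$, and the others have norm at most one. Hence

$$\mathbb E\operatorname{tr}(W_{\ell_1}\cdots W_{\ell_t})\le q\,\rho^{\#\{\ell\,:\,c_\ell=1\}} .$$

Expand $\exp(W_1+\dots+W_k)$ into such products. Exactly $t!/(c_1!\cdots c_k!)$ of them have given counts $c_1,\dots,c_k$, and each has coefficient $1/t!$. The norms of all terms sum to at most $e^k$, so we may take expectations term by term:

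$$\mathbb E\operatorname{tr}\exp\Big(\sum_\ell W_\ell\Big)\le q\sum_{c_1,\dots,c_k\ge0}\frac{\rho^{\#\{\ell\,:\,c_\ell=1\}}}{c_1!\cdots c_k!}=q\Big(1+\rho+\frac1{2!}+\frac1{3!}+\cdots\Big)^k=q\Big(e-\frac1\kappa\Big)^k . \tag{5}$$

If $\lambda_{\min}(H)\le1/10$, then $\sum_\ell W_\ell\succeq k(I-2H/\kappa)$ has an eigenvalue at least $k-k/(5\kappa)$. The trace in (5), which is always positive, is then at least $e^{k-k/(5\kappa)}$. By Markov's inequality, this has probability at most

$$q\Big(1-\frac1{e\kappa}\Big)^ke^{k/(5\kappa)}\le q\,e^{-(1/e-1/5)k/\kappa}\le q\,e^{-k/(6\kappa)}. \qquad\square$$

*Proof of Theorem 1.* By transposition, it suffices to treat $\mathsf Q_L$. Put $B_\star=\Pi A$ and $R=A-B_\star$. For every $B\in\mathcal L$,

$$\|A-B\|_F^2=\mathrm{OPT}^2+\|B-B_\star\|_F^2 .$$

So (1) holds whenever $\|\widehat B-B_\star\|_F^2\le2\epsilon\,\mathrm{OPT}^2$. If $\lambda=0$, then (2) forces $QB=0$ on $\mathcal L$. The objective is then $\|A-B\|_F^2-\|QA\|_F^2$, and $\widehat B=B_\star$. Assume from now on that $\lambda>0$.

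*One run.* The objective in (3) is the average of $\langle A-B,A-B\rangle_{g_\ell}$ over $\ell$. With $\overline T=\frac1k\sum_\ell T_{g_\ell}$, its normal equation is $\overline T(A-\widehat B)=0$. Let $Z_\ell$ be the restriction of $T_{g_\ell}$ to $\mathcal L$, and let $H$ be the average of the $Z_\ell$. The normal equation becomes

$$H(\widehat B-B_\star)=\overline TR. \tag{6}$$

Each $Z_\ell$ represents the form $\langle\cdot,\cdot\rangle_{g_\ell}$ on $\mathcal L$, so it is symmetric and positive semidefinite. Lemma 3 with $M\in\mathcal L$ gives $\mathbb EZ_\ell=I$ and $\mathbb E\|Z_\ell M\|_F^2\le(1+2\lambda)\|M\|_F^2$. Thus Lemma 4 applies with $\kappa=1+2\lambda$.

Lemma 3 with $M=R$ shows that the independent matrices $T_{g_\ell}R$ have mean $\Pi R=0$, and hence that $\mathbb E\|\overline TR\|_F^2\le2\lambda\,\mathrm{OPT}^2/k$.

When $\lambda_{\min}(H)>1/10$, equation (6) gives $\|\widehat B-B_\star\|_F\le10\|\overline TR\|_F$. Lemma 4 and Markov's inequality therefore yield, for every $\gamma>0$,

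$$\Pr\big\{\|\widehat B-B_\star\|_F^2>\gamma\,\mathrm{OPT}^2\big\}\le q\,e^{-k/(6+12\lambda)}+\frac{200\lambda}{\gamma k}. \tag{7}$$

This includes the case $\mathrm{OPT}=0$, where $\overline TR=0$. Both terms are at most $1/20$ for

$$k=\big\lceil(6+12\lambda)\log(20q)+4000\lambda/\gamma\big\rceil. \tag{8}$$

Taking $\gamma=2\epsilon$ and the best $s$ gives success probability $0.9$ within the budget (4).

*Higher confidence.* We use the same median rule as Amsel et al. (2026b) and Dewasurendra (2026). Take $\gamma=2\epsilon/9$ in (8), and let $r$ be the least odd integer with $r\ge3\log(1/\delta)$. Compute $r$ estimates from independent probes, reusing the $s$ exact queries. Around each estimate draw the smallest closed Frobenius ball containing a majority of the estimates. Return the center of the smallest such ball.

Call an estimate good if it lies within $\Delta=\sqrt\gamma\,\mathrm{OPT}$ of $B_\star$. By (7) and a union bound over subsets, the good estimates form a majority except with probability $2^r10^{-r/2}\le e^{-r/3}\le\delta$. When they do, every good estimate has a ball of radius at most $2\Delta$, and so does the output. The output's ball contains a good estimate, because two majorities intersect. The output is therefore within $3\Delta=\sqrt{2\epsilon}\,\mathrm{OPT}$ of $B_\star$. The query count is $s+rk$.

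*Running time.* All query vectors are chosen before any response is seen. The choice $s=n$ costs $n$ queries, so the best choice never costs more. Orthonormalizing the basis, diagonalizing $S_L$, solving the least-squares problems, and comparing the estimates thus take time polynomial in $n$, $m$, and $q$. □

## 5 Lower Bounds and Optimality

This section is independent of the proof above. Dewasurendra (2026, Theorem 11) shows that some $q$-dimensional family requires $\Omega(\sqrt{q/\epsilon})$ queries whenever $c_1/q\le\epsilon<c_0$, for universal constants $c_0,c_1>0$. If also $\epsilon\le1/\log(2q)$, Corollary 2 matches this bound up to a constant.

That paper also raises the question of removing the logarithms. A version of (4) with no logarithm would promise $O(1)$ queries at constant $\epsilon$ whenever $S_L=I$. The case $b=1$ of the next result rules this out.

**Proposition 5 (Exterior-product obstruction).** *For all integers $b\ge1$ and $t\ge50$, there is a family $\mathcal L$ of dimension $q=\binom{bt+t-1}{t}$ with $S_L=bI$ and the following property. Any randomized adaptive two-sided algorithm that achieves (1) with positive probability for every $A\in\mathcal L$ needs at least*

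$$\frac{bt}{2}\ge\frac{b\log q}{2\log(e(b+1))}$$

*queries in the worst case.*

*Proof.* Put $d=bt-1$ and $m=d+t$. Let $\mathcal L$ consist of the maps

$$A_\omega:\mathbb R^m\to\textstyle\bigwedge^{d+1}\mathbb R^m,\qquad A_\omega x=\omega\wedge x,\qquad\omega\in\bigwedge^d\mathbb R^m,$$

written in the standard bases. For a $d$-subset $J$ of $\{1,\dots,m\}$, the matrix $A_{e_J}$ has entries $\pm1$ at the $t$ positions $(J\cup\{a\},a)$ with $a\notin J$, and zeros elsewhere. These supports are disjoint, so the matrices $A_{e_J}/\sqrt t$ form an orthonormal basis. Each $A_{e_J}A_{e_J}^\top$ is diagonal, with a one at every $(d+1)$-set containing $J$. Therefore $S_L=\frac{d+1}{t}I=bI$. Moreover $q=\binom mt\le(e(b+1))^t$, which gives the displayed inequality.

Fix any $j\le d/2$ queries. Choose linearly independent $v_1,\dots,v_j$ whose span contains all the right query vectors. If $\omega$ has the form $v_1\wedge\dots\wedge v_j\wedge\eta$, then $A_\omega$ annihilates those vectors. Such $\omega$ form a space of dimension

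$$\binom{m-j}{d-j}=\binom{d-j+t}{t}\ge\binom{d-j+3}{3}>\frac{d^3}{48}.$$

Requiring zero responses to the left queries imposes at most $jm\le d(2d+1)/2$ linear conditions. This is at most $d^3/48$, since $d\ge49$. Hence some nonzero matrix in $\mathcal L$ answers all $j$ queries with zero.

We finish with the Gaussian-prior argument used for full matrix blocks in Dewasurendra (2026). Draw $A$ from the standard Gaussian distribution on $\mathcal L$, and fix the random seed of an algorithm making at most $d/2$ queries. Given the earlier responses, each new response is a fixed linear function of $A$. By induction, the conditional law of $A$ is a nondegenerate Gaussian on the affine space of matrices in $\mathcal L$ consistent with the responses. We have shown that this space has positive dimension, so the output equals $A$ with probability zero.

Since $\mathrm{OPT}=0$, guarantee (1) requires the output to equal $A$. Averaging over the seed gives an input on which the algorithm fails almost surely. More than $(bt-1)/2$ queries are therefore needed. □

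## 6 Related Work and Discussion

The closest work is Dewasurendra (2026), which contains the only earlier proof of the profile theorem that we know. Its covariance lemma also bounds the Hessian from above. We do not recover that bound, and the theorem does not need it. The consequences for prediction risk and Gaussian precision matrices in that paper use only the statement of the theorem, so they inherit the improved profile.

The conclusion of Lemma 4 is not new. It follows, with better constants, from an inequality of Maurer recorded by Tropp (2025, Fact A.1). The proof there uses subadditivity of matrix cumulant generating functions, a consequence of Lieb's concavity theorem. Applying Markov's inequality to a trace exponential is the method of Ahlswede and Winter (2002), who estimate that trace with the Golden–Thompson inequality.

Our contribution to this step is the count (5), applied to the uncentered contractions $W_\ell$. We have not seen this argument elsewhere, although its ingredients are familiar. Averaging out a factor that occurs once is basic to the moment method (Wigner, 1955). Scalar Chernoff bounds have been proved by expanding into products (Impagliazzo and Kabanets, 2010; Hązła and Holenstein, 2014). Truncation is a standard way to bound least eigenvalues (Koltchinskii and Mendelson, 2015).

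For fixed sparsity patterns (Amsel et al., 2026b) and fixed row subspaces (Gallmeier and Otto, 2026), the fit separates into one Gaussian regression per row, and no logarithm appears. Proposition 5 shows that this behavior does not extend to all linear families. The wedge maps in its proof are classical Koszul maps, used for other lower bounds by Landsberg and Ottaviani (2015), among others.

Our proof uses little about the queries. It applies unchanged to any orthogonal projector $P$, with $\lambda=\|QS_LQ\|_{\rm op}$. It also applies to any probes with independent entries of mean zero, variance one, and fourth moment at most three, such as random signs. We have not optimized the constants. Proposition 5 concerns the profile, and we leave open whether the logarithm in the universal bound of Corollary 2 can be removed.
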